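\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LL}{\mathbb{L}^{2}}

\begin{document}
\title{The functional CLT for reversible Markov chains without the Poisson equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the Kipnis--Varadhan functional central limit theorem for stationary reversible Markov chains on a general state space. A telescoping identity and the Riesz representation theorem turn the hypothesis on the variance into an exact decomposition of the summand as a martingale difference plus a limit of gradients. Doob's inequality, applied in both directions of time, shows that every limit of gradients has negligible partial sums. The proof uses no spectral theory, no resolvent, and no other scheme for approximately solving the Poisson equation.
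\end{abstract}

\section{Introduction}

A basic question about a stationary sequence is whether linear growth of the variance of its partial sums $S_n$ forces Gaussian fluctuations. For square integrable mean zero functions $g$ of an ergodic reversible Markov chain with transition operator $Q$, Kipnis and Varadhan (1986, Corollary 1.5) showed that it does: if $var(S_n)/n$ has a finite limit, then $S_{[nt]}/\sqrt n$ converges to a Brownian motion. This is also the main theorem of Longla (2017, Theorem 9), and it is the theorem proved here.

Gordin and Lif\v{s}ic (1978) treated the case where the Poisson equation $u-Qu=g$ has a square integrable solution. In general there is none, and the proofs that we know work with approximate solutions. Kipnis and Varadhan used the resolvent and controlled it by the spectral theorem. Varadhan (1995) and Komorowski, Landim and Olla (2012) control the resolvent by weak compactness and convexity. Waymire (2025) also works with resolvents, in continuous time. Longla (2017) uses Ces\`aro averages, spectral calculus and a theorem of Heyde, and proves tightness separately.

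The shortest complete argument known to us is that of Gordin and Peligrad (2011, Theorem 1 and Proposition 9). It has four parts.
\begin{enumerate}
\item The hypothesis on the variance is translated into a condition on the spectral measure of $g$.
\item Approximate solutions of the Poisson equation are built, and spectral calculus shows that the covariance series of their errors tends to zero.
\item A maximal inequality of Wu (1999) bounds the partial sums of the errors in terms of that series.
\item The martingale differences of the approximate solutions are shown to form a Cauchy sequence, whose limit gives the martingale approximation.
\end{enumerate}
In this note, part 1 is replaced by a telescoping identity. Parts 2 and 4 are replaced by a single use of the Riesz theorem, which produces the final martingale at once. The remainder is a limit of gradients by construction, so no particular approximating sequence has to be built or estimated. In place of part 3 we need only a bound in the ordinary $\LL$ norm, which we prove.

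Several of the ideas are classical. The inequality in Lemma \ref{variance} is the $H_{-1}$ condition of Kipnis and Varadhan. The Hilbert space passage from such an inequality to a flow of finite energy is familiar from the transience criterion of Lyons (1983); see Kozma and T\'oth (2017) for a related reading of the $H_{-1}$ condition. The closure of the gradients is the usual space for correctors of random walks among random conductances; see Kozlov (1985) and Biskup (2011). Central limit theorems for antisymmetric functionals are due to De Masi, Ferrari, Goldstein and Wick (1989) and Goldstein (1995). The forward-backward device comes from Lyons and Zheng (1988), and was applied to additive functionals by Wu (1999), Sethuraman, Varadhan and Yau (2000), and Longla, Peligrad and Peligrad (2012). The maximal seminorm and the truncation in Proposition \ref{negligible} are used as in Gordin and Peligrad (2011). What we have not seen elsewhere is the proof of Lemma \ref{variance}, and the resulting direct route from the variance to the functional limit theorem.

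The rest of Section 1 fixes the notation and states the three textbook results that we quote. Section 2 contains the proof, followed by three remarks.

\subsection{Definitions and notation}

Let $(\gamma_n, n\in\mathbb{Z})$ be a stationary Markov chain on a measurable space $(S,\mathcal{A})$, with marginal law $\pi$ and transition kernel $Q$. Write $Qu(x)=\int u(y)Q(x,dy)$ and $\mathcal{F}_k=\sigma(\gamma_i, i\le k)$. The chain is always assumed reversible, that is, the law $\mu(dx,dy)=\pi(dx)Q(x,dy)$ of $(\gamma_0,\gamma_1)$ is symmetric. Every finite segment of the chain then has the same law as its reversal, and so
\begin{equation}\label{twosided}
\E(u(\gamma_k)|\gamma_j)=Q^{|k-j|}u(\gamma_j),\qquad u\in\LL(\pi),\quad j,k\in\mathbb{Z}.
\end{equation}
We fix $g\in\LL(\pi)$ with $\int g\,d\pi=0$ and put $S_n=\sum_{k=1}^n g(\gamma_k)$. All $\LL$ spaces are real, with norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$. Empty sums are zero, $[x]$ is the integer part of $x$, $W$ is a standard Brownian motion, and $\Longrightarrow$ is weak convergence in the Skorokhod space $D[0,1]$.

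For a function $F\in\LL(\mu)$ of two consecutive states, define
$$
\bar F(x)=\int F(x,y)Q(x,dy),\qquad D_F(x,y)=\bar F(x)-F(x,y),
$$
$$
F^*(x,y)=F(y,x),\qquad T_n(F)=\sum_{k=1}^nF(\gamma_k,\gamma_{k+1}).
$$
We call $\bar F$ the drift of $F$. By definition,
\begin{equation}\label{doob}
\sum_{k=1}^n\bar F(\gamma_k)=T_n(D_F)+T_n(F).
\end{equation}
Since $\bar F(\gamma_k)=\E(F(\gamma_k,\gamma_{k+1})|\mathcal{F}_k)$, the sequence $T_n(D_F)$ is a martingale for the filtration $(\mathcal{F}_{n+1})$, and
\begin{equation}\label{norms}
\|\bar F\|\le\|F\|,\qquad \|T_n(D_F)\|=\sqrt n\,\|D_F\|\le\sqrt n\,\|F\|.
\end{equation}

The gradient of $u\in\LL(\pi)$ is $\nabla u(x,y)=u(y)-u(x)$. Let $\mathcal{G}$ be the closure in $\LL(\mu)$ of the space of gradients. As $F\mapsto F^*$ is an isometry, every $F\in\mathcal{G}$ is antisymmetric: $F^*=-F$.

\subsection{Classical tools}

\noindent{\bf Riesz representation theorem.} {\it A bounded linear functional on a linear subspace of a Hilbert space is the inner product with an element of the closure of that subspace.}

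\medskip
\noindent{\bf Doob's inequality.} {\it A square integrable martingale $(M_k)$ satisfies $\|\max_{k\le n}|M_k|\,\|\le2\|M_n\|$.}

\medskip
\noindent{\bf Functional CLT for martingales} (Billingsley, 1968, Theorem 23.1). {\it If $M_n$ is the sum of the first $n$ terms of a stationary ergodic sequence of martingale differences with variance $\sigma^2<\infty$, then $M_{[nt]}/\sqrt n\Longrightarrow|\sigma|W(t)$.} (The case $\sigma=0$ is trivial.)

\section{From the variance to the invariance principle}

\subsection{A consequence of linear variance}

We test $S_n$ against a variable of size $O(\sqrt n)$ that has the same covariance with each of its $n$ terms.

\begin{lemma}\label{variance}
If $s=\liminf_n\|S_n\|/\sqrt n<\infty$, then
$$
2|\langle g,u\rangle|\le(s+\|g\|)\,\|\nabla u\|\qquad\mbox{for all } u\in\LL(\pi).
$$
\end{lemma}

\begin{proof}
Let $v=u-Qu$, which is the drift of $-\nabla u$, and set
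$$
Z_n=u(\gamma_0)+\sum_{k=1}^n v(\gamma_k)+u(\gamma_{n+1}).
$$
By (\ref{doob}), $Z_n=u(\gamma_0)+u(\gamma_1)+T_n(D_{-\nabla u})$. So (\ref{norms}) gives $\|Z_n\|\le2\|u\|+\sqrt n\,\|\nabla u\|$. By (\ref{twosided}), for $1\le j\le n$, $\E(Z_n|\gamma_j)$ is the value at $\gamma_j$ of
$$
\Big(Q^ju+\sum_{i=1}^{j-1}Q^iv\Big)+\Big(\sum_{i=0}^{n-j}Q^iv+Q^{n-j+1}u\Big)=Qu+u,
$$
because both sums telescope. Therefore,
$$
n\,|\langle g,u+Qu\rangle|=|\E(S_nZ_n)|\le\|S_n\|\,\big(2\|u\|+\sqrt n\,\|\nabla u\|\big).
$$
Divide by $n$ and take the lower limit to get $|\langle g,u+Qu\rangle|\le s\|\nabla u\|$. The lemma follows, since $2u=(u+Qu)+v$ and $\|v\|\le\|\nabla u\|$ by (\ref{norms}).
\end{proof}

\subsection{The martingale decomposition}

In view of (\ref{doob}), we look for a function $F$ whose drift is $g$ and whose partial sums are negligible.

\begin{proposition}[Representation as a drift]\label{drift}
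Under the assumption of Lemma \ref{variance}, there is $F\in\mathcal{G}$ with $\bar F=g$.
\end{proposition}

\begin{proof}
By Lemma \ref{variance}, the linear functional $\nabla u\mapsto-2\langle g,u\rangle$ is well defined and bounded. By the Riesz theorem it is represented by some $F\in\mathcal{G}$. Since $F$ is antisymmetric and $\mu$ is symmetric,
$$
-2\langle g,u\rangle=\int F(x,y)\big(u(y)-u(x)\big)\,d\mu=-2\int F(x,y)u(x)\,d\mu=-2\langle\bar F,u\rangle
$$
for all $u\in\LL(\pi)$. Hence $\bar F=g$.
\end{proof}

\begin{proposition}[Limits of gradients are negligible]\label{negligible}
For every $F\in\mathcal{G}$,
$$
N_n(F):=\frac1{\sqrt n}\,\Big\|\max_{1\le k\le n}|T_k(F)|\,\Big\|\to0\qquad\mbox{as } n\to\infty.
$$
\end{proposition}

\begin{proof}
The same formula defines $N_n$ as a seminorm on all of $\LL(\mu)$. For a gradient, $T_k(\nabla u)=u(\gamma_{k+1})-u(\gamma_1)$. For $a\ge0$ we have $\max_{1\le k\le n}u^2(\gamma_{k+1})\le a^2+\sum_{k=1}^n(u^2\mathbf{1}_{\{|u|>a\}})(\gamma_{k+1})$, so
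$$
N_n(\nabla u)\le\frac{\|u\|+a}{\sqrt n}+\|u\mathbf{1}_{\{|u|>a\}}\|.
$$
The choices $a=0$ and $a=n^{1/4}$ give, respectively,
\begin{equation}\label{grad}
N_n(\nabla u)\le2\|u\|\qquad\mbox{and}\qquad N_n(\nabla u)\to0.
\end{equation}

For antisymmetric $F$, the definition of $D_F$ yields the forward-backward identity
$$
2F=D_F^*-D_F-\nabla\bar F.
$$
Doob's inequality and (\ref{norms}) give $N_n(D_F)\le2\|F\|$. Reversing the segment $(\gamma_1,\dots,\gamma_{n+1})$ preserves its law and turns $T_k(D_F^*)$ into $T_n(D_F)-T_{n-k}(D_F)$ for all $k\le n$. Thus $N_n(D_F^*)\le2N_n(D_F)\le4\|F\|$. Finally, $N_n(\nabla\bar F)\le2\|F\|$ by (\ref{grad}) and (\ref{norms}). Adding the three bounds,
\begin{equation}\label{maximal}
N_n(F)\le4\|F\|\qquad\mbox{for every antisymmetric } F\in\LL(\mu).
\end{equation}

For $F\in\mathcal{G}$ and any $u\in\LL(\pi)$, it follows that $N_n(F)\le N_n(\nabla u)+4\|F-\nabla u\|$. By (\ref{grad}), $\limsup_nN_n(F)\le4\inf_u\|F-\nabla u\|=0$.
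\end{proof}

\subsection{Functional central limit theorem}

\begin{theorem}[Kipnis, Varadhan]\label{main}
Let $(\gamma_n, n\in\mathbb{Z})$ be a stationary reversible Markov chain and let $g\in\LL(\pi)$ have mean zero. Assume that $\liminf_n var(S_n)/n<\infty$. Then $var(S_n)/n$ has a finite limit $\sigma_g^2$, and there is a martingale $(M_n)$ with stationary differences of variance $\sigma_g^2$ such that
\begin{equation}\label{approx}
\frac1n\,\E\max_{1\le k\le n}(S_k-M_k)^2\to0.
\end{equation}
If the chain is ergodic, then
$$
\frac{S_{[nt]}}{\sqrt n}\Longrightarrow|\sigma_g|W(t).
$$
\end{theorem}

\begin{proof}
Take $F$ from Proposition \ref{drift} and put $M_n=T_n(D_F)$. By (\ref{doob}), $S_n-M_n=T_n(F)$, so (\ref{approx}) is Proposition \ref{negligible}. Since $\|M_n\|=\sqrt n\,\|D_F\|$, it follows that $var(S_n)/n\to\|D_F\|^2=:\sigma_g^2$. If the chain is ergodic, so is the stationary sequence $D_F(\gamma_k,\gamma_{k+1})$, and hence $M_{[nt]}/\sqrt n\Longrightarrow|\sigma_g|W(t)$. By (\ref{approx}), the uniform distance on $[0,1]$ between this process and $S_{[nt]}/\sqrt n$ tends to zero in probability. The two processes therefore have the same limit.
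\end{proof}

The proof covers periodic chains and the case $\sigma_g=0$, and it needs no irreducibility. It does not depend on the remarks below, which relate Theorem \ref{main} to the statements in Longla (2017).

\begin{remark}\rm
Ergodicity is assumed by Kipnis and Varadhan and in the introduction of Longla (2017), but is not repeated in Theorem 9 of that paper. It is needed for a Brownian limit. Indeed, let $g(x)=x$, and let the chain be identically $0$ with probability $1/2$ and a sequence of independent fair signs otherwise. This chain is reversible and $var(S_n)=n/2$, while $\mathbb{P}(S_n=0)\ge1/2$. The approximation (\ref{approx}) holds with or without ergodicity, so in every case $S_{[nt]}/\sqrt n$ has the same limiting behavior as $M_{[nt]}/\sqrt n$.
\end{remark}

\begin{remark}\rm
The antisymmetry of $F$ says that $g(x)+g(y)=D_F(x,y)+D_F(y,x)$. Summing along the chain gives
$$
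2S_n=T_n(D_F)+T_n(D_F^*)+g(\gamma_1)-g(\gamma_{n+1}).
$$
Up to a shift of the indices, this is the forward-backward martingale decomposition of Longla (2017, Proposition 5).
\end{remark}

\begin{remark}\rm
The theorem is often stated under the condition $J=\int_{-1}^1(1-t)^{-1}\rho(dt)<\infty$, where $\rho$ is the spectral measure of $Q$ associated with $g$. This is equivalent to our hypothesis (compare Longla, 2017, Lemma 1). In one direction,
$$
var(S_n)\le2\sum_{m=1}^n\int_{-1}^1(1+t+\cdots+t^{m-1})\rho(dt)\le4nJ.
$$
In the other, for $\varepsilon>0$ put $u=((1+\varepsilon)I-Q)^{-1}g$ and $J_\varepsilon=\langle g,u\rangle$. Then $\|\nabla u\|^2=2\langle u,u-Qu\rangle\le2J_\varepsilon$, so Lemma \ref{variance} gives $J_\varepsilon\le(s+\|g\|)^2/2$. As $\varepsilon\downarrow0$, $J_\varepsilon$ increases to $J$.
\end{remark}

\end{document}
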